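# A Short Derivation of Delay and Optimal Access in Shared Access Networks with Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the shared access network of Chen, Pappas, Kountouris and Angelakis, where a bursty primary link coexists with a Poisson field of secondary links. Their main theorem gives the secondary access probability that maximizes throughput under a feasible primary delay constraint, assuming no congestion control and a bound on the secondary power. We give a short proof under the same assumptions. One telescoping lemma replaces the computation of the stationary distribution, and one sign identity replaces the case analysis of the optimization. The lemma also proves their delay theorem for a stable queue with any finite congestion threshold. We clarify two details of the original statement: a noise factor is missing from one constant, and an optimum on the delay boundary is attained only if the constraint is non-strict.

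**Index Terms:** Shared access, delay constraints, birth-death chains, Lambert W function.

## 1 Introduction

Spectrum sharing lets unlicensed nodes use a licensed channel, at the price of slowing down its owner. When the primary traffic is bursty, aggressive secondary access has a second cost. It keeps the primary queue busy for longer, and so removes the idle slots in which the secondary nodes perform best.

Chen, Pappas, Kountouris and Angelakis [1] quantified this tradeoff in two theorems. The first gives the primary queue size and delay under congestion control. The second, their main design result, gives the optimal access probability in closed form when congestion control is absent. We prove both from the model, keeping their theorem numbers and using none of their lemmas.

### 1.1 Related Work

The queue with a congestion threshold was solved through its balance equations by Pappas and Kountouris [2]. In [1], that distribution is normalized, checked in three parameter regimes, and summed by differentiating geometric series. The optimization is then carried out by separating three derivative patterns, applying a general formula for exponential equations, and intersecting the two solution branches of a quadratic inequality with the stability region. A journal treatment appeared as [3], and a related age of information problem is solved numerically in [4]. All our comparisons refer to the arXiv text [1].

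Our tools are classical. Balancing probability flow across a cut is standard for reversible chains [5]. Evaluating a truncated mean by telescoping goes back to De Moivre; see Diaconis and Zabell [6] and, recently, [7]. Truncated test functions serve a similar purpose for many-server queues in [8]. The interference formula and the optimal access probability in idle slots are well known [9], [10]. The use of the Lambert function [11] in this problem is due to [1].

### 1.2 Contribution

The formulas in Theorems 1 and 2 are those of [1]. Our contribution is their derivation.

- We express the probability and the truncated mean of any range of queue sizes with constant service rate through the flows at its two ends. The main theorem uses one range, and the delay theorem uses two. No series is differentiated, and light and heavy loads need no separate checks.
- We write the derivative of the throughput as a positive multiple of $we^w-z$, with $w$ affine in the access probability. Under the power assumption of [1], this proves unimodality and locates the peak in one step. It also avoids two claims in the original argument that fail for some parameters (Remark 2).
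- We obtain the feasible set directly from the monotonicity of the delay.
- As a by-product, we solve the problem without congestion control at the higher secondary powers excluded in [1], up to a comparison of two explicit candidates.

Given the success probabilities of Section 3, the whole proof of the main theorem is in Appendices A and C.

## 2 System Model

### 2.1 Network Topology

We use the model of [1]. A primary transmitter (PT) with power $P_1>0$ is at distance $d_p$ from its receiver. The secondary transmitters (STs) form a planar Poisson point process (PPP) of intensity $\lambda_s>0$. Each has power $P_2>0$, a receiver at distance $d_s$, and an unlimited supply of packets.

Time is slotted. Secondary positions, access decisions and fading are independent across slots. In each slot, a packet independently reaches the infinite buffer of the PT with probability $\lambda\in(0,1)$. It can be served from the next slot onward.

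### 2.2 Priority Based Protocol

Let $Q$ be the primary queue size, and let $M\in\{1,2,\dots\}\cup\{\infty\}$ be the congestion threshold. The PT transmits whenever $Q\ge1$. Each ST transmits independently with probability $q_1$ if $Q=0$, with probability $q_2$ if $1\le Q\le M$, and never if $Q>M$. Thus $M=\infty$ means no congestion control.

## 3 Physical Model and Success Probabilities

The pathloss exponent is $\alpha>2$, the noise power is $\sigma^2\ge0$, and the fading power gains are independent unit-mean exponentials. A packet is decoded when its signal-to-interference-plus-noise ratio exceeds $\theta>0$. A link with length $d$, power $P$ and interference $I$ therefore succeeds with probability $e^{-t\sigma^2}\mathbb E[e^{-tI}]$, where $t=\theta d^\alpha/P$.

We use three standard facts [9], [10]. First, the STs that are active under access probability $q$ form a PPP of intensity $q\lambda_s$. Second, so do the other active STs as seen by a typical active pair. Third, the interference $I_s$ of such a process satisfies

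$$
\mathbb E[e^{-tI_s}]=\exp\left(-\frac{\pi q\lambda_s(tP_2)^{2/\alpha}}{\operatorname{sinc}(2/\alpha)}\right),
\qquad \operatorname{sinc}x=\frac{\sin\pi x}{\pi x}.
$$

Set $a=\lambda_s\kappa_1$ and $b=\lambda_s\kappa_2$, where

$$
\kappa_1=\frac{\pi d_s^2\theta^{2/\alpha}}{\operatorname{sinc}(2/\alpha)},\qquad
\kappa_2=\frac{\pi d_p^2(\theta P_2/P_1)^{2/\alpha}}{\operatorname{sinc}(2/\alpha)},
$$

and let $n=e^{-\theta\sigma^2d_s^\alpha/P_2}$. Substituting for $t$ gives

$$
\begin{aligned}
p_{1/1}&=e^{-\theta\sigma^2d_p^\alpha/P_1}, & p_{1/1,2}&=p_{1/1}e^{-bq_2},\\
p_{2/2}&=ne^{-aq_1}, & p_{2/1,2}&=\gamma e^{-aq_2}.
\end{aligned}\tag{1}
$$

The index before the slash identifies the link (1 for primary, 2 for secondary), and those after it list the active classes. The constant $\gamma$ includes the independent interference from the PT, whose distance to the typical secondary receiver is $d_{0,i}$:

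$$
\gamma=n\,\mathbb E\left[\frac1{1+\theta(P_1/P_2)(d_s/d_{0,i})^\alpha}\right].\tag{2}
$$

We use only that $\gamma$ is positive and does not depend on $q_1$ or $q_2$. Our results thus hold for the exact value (2) and for the approximation used in [1].

## 4 Network Performance Metrics

The primary service rate is $\mu_1=p_{1/1,2}$ for $1\le Q\le M$ and $\mu_2=p_{1/1}$ for $Q>M$, so $0<\mu_1\le\mu_2\le1$. In steady state, write

$$
\pi(i)=\mathbb P[Q=i],\quad A=\mathbb P[1\le Q\le M],\quad B=\mathbb P[Q>M],\quad \bar Q=\mathbb E[Q].
$$

Following [1], the secondary throughput and the primary average delay are defined by

$$
T_s=\lambda_s\left[\pi(0)\,q_1p_{2/2}+A\,q_2p_{2/1,2}\right],\tag{3}
$$

$$
\bar D_p=\frac{\bar Q}{\lambda}+\frac{A+B}{\mu_1A+\mu_2B}.\tag{4}
$$

The last term is the reciprocal of the average service rate in busy slots.

## 5 Analysis of the Primary Queue and Delay

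Let $s_i$ be the service rate in state $i$, with $s_0=0$. Its eventual value $s_\infty$ is $\mu_2$ for finite $M$ and $\mu_1$ for $M=\infty$. From state $i$, the queue moves up by one with probability $\lambda(1-s_i)$, moves down by one with probability $(1-\lambda)s_i$, and otherwise stays. We call it stable if it has a stationary distribution.

Define the upward flow out of state $i$, and the ratio associated with a service rate $\mu$, by

$$
J_i=\lambda(1-s_i)\pi(i),\qquad \xi_\mu=\frac{\lambda(1-\mu)}{(1-\lambda)\mu}.
$$

In particular, $J_0=\lambda\pi(0)$. The following lemma contains all the queueing theory that we need.

**Lemma 1.** *The queue is stable if and only if $\lambda<s_\infty$, and $\pi$ is then unique. In that case, let $0\le k<l\le\infty$ and suppose that $s_i=\mu$ for $k<i\le l$. Put $m=\sum_{k<i\le l}\pi(i)$ and $S=\sum_{k<i\le l}i\pi(i)$. Then $J_l=\xi_\mu^{\,l-k}J_k$, and*

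$$
(\mu-\lambda)m=J_k-J_l,\tag{5}
$$

$$
(\mu-\lambda)S=(1-\lambda)\mu m+kJ_k-lJ_l.\tag{6}
$$

*For $l=\infty$, both $J_l$ and $lJ_l$ are read as zero.*

*Proof:* Given in Appendix A. □

Applying the lemma on each side of the threshold yields the first theorem.

**Theorem 1.** *Let $M<\infty$, $\lambda<\mu_2$ and $\lambda\ne\mu_1$. Put $\xi=\xi_{\mu_1}$ and*

$$
\begin{aligned}
\Delta&=\mu_1\mu_2-\lambda\mu_1-\lambda\xi^M(\mu_2-\mu_1),\\
N_1&=\lambda(1-\lambda)\mu_1\frac{\mu_2-\lambda}{\mu_1-\lambda}\left[M\xi^{M+1}-(M+1)\xi^M+1\right],\\
N_2&=\lambda\xi^M(\mu_1-\lambda)H,\qquad H=M+\frac{(1-\lambda)\mu_2}{\mu_2-\lambda}.
\end{aligned}
$$

*Then $\bar Q=(N_1+N_2)/\Delta$, and*

$$
\bar D_p=\frac{\bar Q}{\lambda}+\frac{\mu_2-\lambda-\xi^M(\mu_2-\mu_1)}{(1-\xi^M)(\mu_2-\lambda)\mu_1+\xi^M(\mu_1-\lambda)\mu_2}.\tag{7}
$$

*If instead $\lambda=\mu_1<\mu_2$, then $\bar D_p=(\bar Q+1-\pi(0))/\lambda$, where*

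$$
\frac1{\pi(0)}=1+\frac M{1-\lambda}+\frac\lambda{\mu_2-\lambda},\qquad
\frac{\bar Q}{\pi(0)}=\frac{M(M+1)}{2(1-\lambda)}+\frac{\lambda H}{\mu_2-\lambda}.\tag{8}
$$

*Proof:* Given in Appendix B. □

## 6 Secondary Throughput Optimization with Primary Delay Constraints

Throughout this section, $M=\infty$. The queue does not depend on $q_1$, and $q_1e^{-aq_1}$ increases up to $1/a$ and then decreases. By (3), the best choice is $q_1^*=\min\{1/a,1\}$. We fix this value and write

$$
c^*=q_1^*\,p_{2/2}(q_1^*),\qquad c=c^*/\gamma.
$$

Given $D_{\max}>0$, the remaining problem is

$$
\max_{q_2\in[0,1]}T_s\quad\text{subject to}\quad \mu_1>\lambda,\quad \bar D_p\le D_{\max}.\tag{9}
$$

We also treat its *strict version*, with $\bar D_p<D_{\max}$, which is the one written in [1]. Define

$$
\eta_1=\frac{(D_{\max}-1)\lambda+2+\sqrt{(D_{\max}-1)^2\lambda^2-4\lambda+4}}{2D_{\max}},\qquad
q_D=\frac{\ln(p_{1/1}/\eta_1)}{b},
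$$

and, when $a\ne b$,

$$
\nu=\frac a{a-b},\qquad
z=bc\,\nu e^\nu=\frac{\lambda_s\kappa_1\kappa_2\,c}{\kappa_1-\kappa_2}\,e^{\kappa_1/(\kappa_1-\kappa_2)}.
$$

Let $[x]^+=\max\{x,0\}$. The Lambert function $W$ is the inverse of $w\mapsto we^w$ on $[-1,\infty)$.

### 6.1 Case with Low Secondary Power

We can now state the main theorem.

**Theorem 2.** *Let $M=\infty$ and $P_2/P_1<(d_s/d_p)^\alpha$. The strict version of (9) is feasible if and only if $\eta_1<p_{1/1}$. In that case, the unique solution of (9) is*

$$
q_2^*=\min\left\{q_2^{\mathrm o},\ \frac{\ln(p_{1/1}/\lambda)}{\lambda_s\kappa_2},\ \frac{\ln(p_{1/1}/\eta_1)}{\lambda_s\kappa_2}\right\},\tag{10}
$$

*where*

$$
q_2^{\mathrm o}=\min\left\{\left[\frac1{\lambda_s(\kappa_1-\kappa_2)}-\frac{W(z)}{\lambda_s\kappa_1}\right]^+,\ 1\right\}.\tag{11}
$$

*The middle entry of (10) is redundant. If $q_2^{\mathrm o}<q_D$, then $q_2^*$ also solves the strict version. Otherwise that version has no maximizer, and its supremum is approached as $q_2\uparrow q_2^*$.*

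*Proof:* Given in Appendix C. □

**Remark 1.** In [1], the expectation in (2) is approximated by

$$
\kappa_{12}=\left[1+\frac{d_s^2}{\mathbb E[d_{0,i}]^2}\left(\theta\frac{P_1}{P_2}\right)^{2/\alpha}\right]^{-1}.
$$

The objective optimized in [1, Appendix E] has $\gamma=\kappa_{12}$. For this choice, $c$ is their constant $c_{12}^*$, and (10)–(11) are exactly their formulas. Their Proposition 1, however, has $\gamma=n\kappa_{12}$, for which the constant must be $c_{12}^*/n$. Theorem 2 covers both choices. The difference is small in their numerical setting, where $n\approx0.999$ at $P_2=0.01$ mW.

**Remark 2.** For the function $f$ in (15) below, [1, Appendices E and G] assert that $f'$ is decreasing and that $f'(0)>0$. Both claims can fail. With $\sigma=0$, $\gamma=\kappa_{12}$ and $a\ge1$, we have

$$
bc=\frac1e\left(\frac ba+\frac{\theta^{2/\alpha}d_p^2}{\mathbb E[d_{0,i}]^2}\right).
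$$

Hence $f'(0)=1-bc$ is negative for large $\theta$. Also, as $P_2\to0$ we get $b^2c\to0$ and $f''(1)\to a(a-2)e^{-a}$, which is positive for $a>2$. Our proof needs neither claim.

### 6.2 Case with High Secondary Power

The identity behind Theorem 2 also handles the remaining powers. Let $W_{-1}$ be the inverse of $w\mapsto we^w$ on $(-\infty,-1]$, and put $\Pi(x)=\min\{[x]^+,1,q_D\}$.

**Proposition 1.** *Let $M=\infty$, $\eta_1<p_{1/1}$ and $P_2/P_1\ge(d_s/d_p)^\alpha$, so that $a\le b$. A solution of (9) is:*

- *$\Pi(-\ln(bc)/b)$, if $a=b$;*
- *$0$, if $a<b$ and $z\le-1/e$;*
- *whichever of $0$ and $\Pi\big((\nu-W_{-1}(z))/a\big)$ has the larger throughput, if $a<b$ and $z>-1/e$.*

*Proof:* Given in Appendix D. □

## 7 Conclusions

This paper derived both theorems of [1] from the flows at the ends of a range of queue sizes and from the sign of $we^w-z$. Without congestion control and at low secondary power, the optimal access probability is the projection of a single peak onto the feasible interval. The joint optimization of access probability and power for finite $M$, which [1] treats numerically, is not addressed here.

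## Appendix A: Proof of Lemma 1

The queue moves by at most one per slot. A distribution is therefore stationary exactly when the two flows across each cut agree:

$$
J_{i-1}=(1-\lambda)s_i\pi(i),\qquad i\ge1.\tag{12}
$$

These equations determine $\pi$ up to the factor $\pi(0)>0$, and they give $J_i=\xi_{s_i}J_{i-1}$. Since $\mu_1\le s_i\le1$ for $i\ge1$, the solution can be normalized exactly when $\sum_iJ_i<\infty$. If $\lambda\ge s_\infty$, then every $\xi_{s_i}\ge1$ and the sum diverges. If $\lambda<s_\infty$, then $J_i$ eventually decays geometrically, so the sum converges, $\bar Q<\infty$ and $iJ_i\to0$.

Now let $s_i=\mu$. Subtracting $J_i=\lambda(1-\mu)\pi(i)$ from (12) gives

$$
(\mu-\lambda)\pi(i)=J_{i-1}-J_i.
$$

Multiplying by $i$ and applying (12) to one copy of $J_{i-1}$ gives

$$
(\mu-\lambda)\,i\pi(i)=(1-\lambda)\mu\,\pi(i)+(i-1)J_{i-1}-iJ_i.
$$

Summed over $k<i\le l$, these two identities telescope to (5) and (6). □

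## Appendix B: Proof of Theorem 1

Let $S_1$ and $S_2$ be the contributions to $\bar Q$ from the ranges $(0,M]$ and $(M,\infty)$. Lemma 1 gives $J_M=\lambda\xi^M\pi(0)$ and

$$
\begin{aligned}
(\mu_1-\lambda)A&=\lambda\pi(0)-J_M, & (\mu_1-\lambda)S_1&=(1-\lambda)\mu_1A-MJ_M,\\
(\mu_2-\lambda)B&=J_M, & (\mu_2-\lambda)S_2&=(1-\lambda)\mu_2B+MJ_M.
\end{aligned}\tag{13}
$$

The second row shows that $S_2=HB$.

Suppose that $\lambda\ne\mu_1$. Inserting the left column into $\pi(0)+A+B=1$ gives $\Delta\,\pi(0)=(\mu_1-\lambda)(\mu_2-\lambda)$. Thus $\Delta\ne0$, and

$$
\Delta A=\lambda(1-\xi^M)(\mu_2-\lambda),\qquad \Delta B=\lambda\xi^M(\mu_1-\lambda).
$$

Substituting these into (4) gives (7), and $S_2=HB$ gives $\Delta S_2=N_2$. For $S_1$, use $J_M=(\mu_2-\lambda)B$ and $\mu_1-\lambda=(1-\lambda)\mu_1(1-\xi)$ in (13):

$$
(\mu_1-\lambda)\Delta S_1=\lambda(1-\lambda)\mu_1(\mu_2-\lambda)\left[1-\xi^M-M\xi^M(1-\xi)\right].
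$$

This says that $\Delta S_1=N_1$.

If $\lambda=\mu_1$, then $J_0=\dots=J_M=\lambda\pi(0)$. So (12) gives $\pi(i)=\pi(0)/(1-\lambda)$ for $1\le i\le M$, and (13) gives $B=\lambda\pi(0)/(\mu_2-\lambda)$. With $S_2=HB$, this proves (8). Adding the left column of (13) gives $\mu_1A+\mu_2B=\lambda$, and the delay follows from (4). □

## Appendix C: Proof of Theorem 2

Write $q=q_2$.

*Queue.* By Lemma 1, stability means $\mu_1>\lambda$. On the range $(0,\infty)$, equation (5) reads $(\mu_1-\lambda)A=\lambda(1-A)$, so $A=\lambda/\mu_1$. Equation (6) then reads $(\mu_1-\lambda)\bar Q=\lambda(1-\lambda)$. Substituting into (3) and (4), and using (1), we obtain

$$
\bar D_p=\frac{1-\lambda}{\mu_1-\lambda}+\frac1{\mu_1},\tag{14}
$$

$$
T_s=\lambda_sc^*+\frac{\lambda_s\lambda\gamma}{p_{1/1}}f(q),\qquad f(q)=e^{bq}\left(qe^{-aq}-c\right).\tag{15}
$$

*Constraint.* As $\mu_1$ runs over $(\lambda,\infty)$, the right side of (14) decreases strictly from $\infty$ to $0$. It therefore equals $D_{\max}$ at exactly one point. Clearing denominators, this point is the only root above $\lambda$ of

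$$
D_{\max}x^2-\left[(D_{\max}-1)\lambda+2\right]x+\lambda=0,
$$

so it is the larger root, $\eta_1$. The two constraints in (9) thus amount to $\mu_1\ge\eta_1$, that is, to $q\le q_D$. The strict version amounts to $q<q_D$, and is feasible exactly when $\eta_1<p_{1/1}$. Since $\eta_1>\lambda$, the middle entry of (10) exceeds $q_D$.

*Objective.* Put $w=\nu-aq$, so that $1-(a-b)q=w/\nu$ and $e^{-aq}=e^{w-\nu}$. For all real $q$,

$$
f'(q)=e^{bq}\left[\big(1-(a-b)q\big)e^{-aq}-bc\right]=\frac{e^{bq-\nu}}{\nu}\left(we^w-z\right).\tag{16}
$$

The power assumption says that $a>b$, so $\nu>0$ and $z>0$. The function $we^w$ is nonpositive for $w\le0$ and strictly increasing for $w\ge0$. Hence $f'(q)$ has the sign of

$$
w-W(z)=a(\hat q-q),\qquad \hat q=\frac{\nu-W(z)}a.
$$

Thus $f$ increases strictly up to $\hat q$ and decreases strictly afterwards. Its unique maximizer on $[0,\min\{1,q_D\}]$ is $\min\{[\hat q]^+,1,q_D\}$. Since $\hat q$ is the expression in square brackets in (11), this is (10).

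The strict version excludes only the point $q_D$, which is the maximizer exactly when $q_2^{\mathrm o}\ge q_D$. In that case $f$ is continuous and strictly increasing on $[0,q_D]$, which gives the last assertion. □

## Appendix D: Proof of Proposition 1

Equation (15) and the feasible interval $[0,\min\{1,q_D\}]$ were obtained without the power assumption, and (16) needs only $a\ne b$.

If $a=b$, then $f'(q)=1-bce^{bq}$ changes sign once, from positive to negative, at $-\ln(bc)/b$.

If $a<b$, then $\nu<0$ and $z<0$, and by (16) $f'$ has the sign of $z-we^w$. For $z\le-1/e$ this is never positive, so $0$ is optimal. For $z>-1/e$ it is positive exactly when $W_{-1}(z)<w<W(z)$. On the real line, $f$ then decreases, increases, and decreases again, with its last turn at $(\nu-W_{-1}(z))/a$. Its maximum on the feasible interval is therefore at $0$ or at the projection of that point. □
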